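# Survey Power Curves: Optimal Rates for Measuring the Information in k Human Labels

Claude

*Autonomous unpublished manuscript*

When raters disagree, a classifier can be compared with surveys of $k$ raters. The benchmark is the survey power curve, the mutual information between $k$ labels of an item and one further label. Resnick, Kong, Schoenebeck and Weninger proved that this curve can be estimated consistently when the number of raters is fixed and the number of items $n$ grows. We find the optimal rate, with no restriction on the number of raters or on the distribution of items. With $L$ possible labels, the whole curve can be estimated with expected maximum error of order $n^{-1/2}+(n\log n)^{-2/(L-1)}$, and no procedure has a better guarantee over all numbers of raters. Thus the parametric rate holds uniformly exactly when there are at most five labels. We also find the exact rate at each survey size, provided that a fixed fraction of the raters lies outside the survey.

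*Key words:* survey equivalence, human raters, mutual information, minimax estimation, multinomial mixtures

## 1. Introduction

Rating tasks differ in how many answers they offer:

- Is this comment abusive or not?
- How credible is this report, on a five-point scale?
- Which of ten objects appears in this blurred photograph?

For such tasks, Resnick et al. (2021) proposed describing a classifier by the size of the human survey that predicts a held-out rater equally well. Under cross-entropy scoring, the best use of $k$ labels improves on the base rate by
$$I_k=\mathrm{MI}(Y_{k+1};Y_1,\dots,Y_k).$$
Their Theorem 1 shows that, for a fixed set of raters, the score gain of their Anonymous Bayesian Combiner (ABC) converges to $I_k$ almost surely as the number of items grows.

That theorem does not say how many items are enough. To see the difficulty, suppose each item has $k+1$ labels, and some item has a vector of label counts shared by no other item. The ABC learns from the other items, so it gives the held-out label probability zero, or has no prediction at all. Its score is then infinite or undefined. The number of count vectors is of order $k^{L-1}$, so collecting more raters can make this problem worse.

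Our approach estimates the score of the best combiner without learning that combiner. We estimate the entropy of the label counts at several survey sizes and differentiate numerically. The main finding is that the leading error in this derivative can be made about $k$ times smaller than the error in the entropies themselves.

For each fixed $L$, this paper:

- gives a procedure that estimates the entire power curve at the rate $n^{-1/2}+(n\log n)^{-2/(L-1)}$, however many raters there are;
- proves that this rate is optimal, including its logarithm;
- shows that, with a fixed fraction of spare raters, the optimal rate at survey size $k$ is
$$\frac1{\sqrt n}+\min\left\{\frac1k,\ \frac{k^{(L-3)/2}}{n\log n}\right\};$$
- proves that the $r$th difference of every power curve is $O(k^{-r-1})$, which lets the procedure work without spare raters.

### 1.1. Related Work

The closest result is Theorem 1 of Resnick et al. (2021). Their combiner is an empirical Bayes rule in the manner of Robbins (1956). For binary labels, Vinayak et al. (2019) estimate the distribution of item states in Wasserstein distance. Li and Yang (2026) study prediction when the Bayes rule is not identified, and Hernández (2026) shows that the information in the state itself is only partially identified. Our target is identified, and the issue is sampling error. We know of no earlier minimax rate for it that is uniform in $k$.

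Entropy on $A$ symbols can be estimated with error of order $A/(n\log n)+(\log A)/\sqrt n$ (Jiao et al. 2015, Wu and Yang 2016, following Valiant and Valiant 2011). Applied to count vectors, this gives error $k^{L-1}/(n\log n)+\log(k+1)/\sqrt n$ for $I_k$. Together with the $O(1/k)$ approximation in Section 3.2, it yields a worst-case error of order $(n\log n)^{-1/L}+n^{-1/2}\log n$. This is the best bound we know how to read off from published work. We improve the exponent $1/L$ to the optimal $\min\{1/2,\,2/(L-1)\}$, and remove the logarithm from the parametric term.

Our entropy subroutine adapts the polynomial approximation method of those papers, using unbiased products like those of Good and Toulmin (1956). Han et al. (2020) and Goldfeld et al. (2020) exploit smoothing in entropy estimation for continuous data. Our lower bound uses the size-biased moment matching of Wu and Yang (2016, 2019).

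Our two regularity lemmas have Gaussian antecedents. Guo et al. (2011) and Nguyen (2023) study higher derivatives of information in Gaussian noise, the latter through partitions of doubled indices like those in Appendix B. Gorle and Weissman (2026) express higher differences for discrete channels as co-informations. Appendix D follows the idea of the Li and Yau (1986) lower bound on the Laplacian of a log-density.

## 2. Model

We use the model of Resnick et al. (2021). There are $L\ge2$ labels, and $d=L-1$. The state $S$ of an item is a probability vector on the labels, drawn from an unknown and arbitrary distribution $G$. Given $S$, the labels $Y_1,Y_2,\dots$ are i.i.d. with law $S$.

Let $T_m$ be the count vector of the first $m$ labels. We observe $K\ge2$ labels for each of $n\ge3$ independent items, and use only their counts $Z_1,\dots,Z_n$, which are copies of $Z=T_K$. Given $Z$, the labels are in uniformly random order, whatever $G$ is.

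Logarithms are natural. Write
$$F_m=H(Y_1,\dots,Y_m),\qquad h_k=F_{k+1}-F_k,\qquad I_k=h_0-h_k .$$
For a count vector $t$ with total $k$, let
$$p_t=\Pr[T_k=t],\qquad q_t(j)=\Pr[Y_{k+1}=j\mid T_k=t],\qquad b_t(j)=\frac{t_j+1}{k+L}.$$
Thus $q_t$ is the best combiner and $b_t$ is the add-one predictor. Finally, set
$$N=n\log n,\qquad x_k=\min\{1,\ k^{d/2}/N\}.$$

The procedure has a fixed parameter $\gamma\in(0,1/2]$. Unless stated otherwise, constants $C,c$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and $\gamma$. Estimators may randomize.

## 3. Estimating the Power Curve: The Procedure

We construct estimates $\hat h_k$, clip them to $[0,\log L]$, and report $\hat I_k=\hat h_0-\hat h_k$. We assume $n$ exceeds a constant depending on $L$ and $\gamma$. For smaller $n$, reporting zero meets all our upper bounds.

### 3.1. Scoring the Add-One Predictor

For $k<K$, define the known function and sample averages
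$$a_k(z)=\mathbb E[-\log b_{T_k}(Y_{k+1})\mid Z=z],\qquad \bar a_k=\frac1n\sum_i a_k(Z_i),\qquad \bar H=\frac1n\sum_iH(Z_i/K).$$
The product $\prod_{l<m}b_{T_l}(Y_{l+1})$ is the reciprocal of $\binom{m+d}{d}\binom{m}{T_m}$, and $F_m=H(T_m)+\mathbb E\log\binom m{T_m}$. Hence
$$F_m=H(T_m)-\log\binom{m+d}d+\sum_{l<m}\mathbb E\,a_l(Z).\tag{1}$$

**Lemma 1 (The add-one predictor is accurate).**

*(i) For every integer $p\ge1$, $\mathbb E[\chi^2(S\|b_{T_k})^p]\le C_{p,L}(k+L)^{-p}$.*

*(ii) The variable $\Xi_k=\log(q_{T_k}(Y_{k+1})/b_{T_k}(Y_{k+1}))$ satisfies $0\le\mathbb E\,\Xi_k\lesssim1/(k+1)$ and $\mathbb E\,\Xi_k^2\lesssim1/(k+1)$.*

*(iii) For $k<K$ and all $z$, $|a_k(z)-H(z/K)|\le L/(k+1)$.*

### 3.2. Small and Very Large Surveys

Let $k_0=n^{1/(2L)}$ and $k_1=\lfloor N^{2/d}\rfloor$. For $k\le k_0$, let $\hat h_k$ be the conditional entropy of $j$ given $t$ under
$$\hat P(t,j)=\frac1n\sum_i\Pr[T_k=t,\ Y_{k+1}=j\mid Z=Z_i].$$
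This is the ABC's log loss when all rater subsets are used and no item is left out.

For $k>k_1$, let $\hat h_k=\bar H$.

### 3.3. Estimating the Entropy of the Counts

Let $Q_t$ be the value of $p_t$ under the Dirichlet$(1/2,\dots,1/2)$ distribution of states, the mixture of Krichevsky and Trofimov (1981). For $t$ with total $m$, let
$$g_t(z)=\Pr[T_m=t\mid Z=z]=\prod_j\binom{z_j}{t_j}\Big/\binom Km .$$

**Lemma 2 (Subsampling spreads the counts).** *There is $C_0=C_0(L)\ge1$ such that, for $1\le m<K$ and all $t,z$,*
$$g_t(z)\le C_0\left(\frac{mK}{K-m}\right)^{d/2}Q_t .$$

The subroutine takes a number $V$ such that $g_t(z)\le w_t:=VQ_t$ for all $t,z$. Put $\delta=1/(10L)$, $D=\lceil(\delta/6)\log n\rceil$ and $\theta_j=j/(2D)$. With $\mathcal T_D$ the Chebyshev polynomial, define $\alpha_j$ by
$$v\left(\frac{1-\mathcal T_D(v)}{D^2(1-v)}\right)^2=\sum_{j=1}^{2D-1}\alpha_jv^j .$$
Since $\mathcal T_D'(1)=D^2$, the $\alpha_j$ sum to one. With $\gamma_E$ denoting Euler's constant, set
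$$\omega(\theta)=\sum_{j:\theta_j\ge\theta}\alpha_j,\qquad \beta=1-\gamma_E-\int_{\theta_1}^1\frac{\omega(\theta)-1}{\theta}d\theta,\qquad \varepsilon_0=\sum_j\frac{\alpha_j}{\theta_j}.$$

Draw one Poisson variable $n'$ with mean $\lambda=n/2$, shared by all calls to the subroutine. If $n'>n$, the procedure reports zero. Otherwise compute
$$X_t=\sum_{i\le n'}\frac{g_t(Z_i)}{w_t},\qquad U_t(\theta)=\prod_{i\le n'}\left(1-\theta\frac{g_t(Z_i)}{w_t}\right),$$
$$\hat H_m=\frac1\lambda\sum_tw_t\left[X_t\Big(\log\frac\lambda{w_t}-\beta\Big)+\varepsilon_0-\int_0^1\omega(\theta)\frac{U_t(\theta)-1+\theta X_t}{\theta^2}d\theta\right].$$
Define $\hat F_m$ by substituting $\hat H_m$ and $\bar a_l$ into (1).

### 3.4. Intermediate Surveys

Let $k_0<k\le k_1$. If $k+1\le(1-\gamma)K$, we may use the *direct estimate*
$$\hat h_k=\hat F_{k+1}-\hat F_k,\qquad\text{with the same }V=C_0((k+1)/\gamma)^{d/2}\text{ in both terms.}$$

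When $k$ is close to $K$, subsampling does little smoothing. We can then extrapolate from smaller surveys. Write $\Delta$ for the forward difference in $k$.

**Lemma 3 (Every power curve is smooth).** *For all $G$, $r\ge1$ and $k\ge0$,*
$$|\Delta^rh_k|\le C_{r,L}(k+1)^{-r-1}.$$

Put
$$r=\lceil4L/\gamma\rceil,\qquad\eta=\max\{x_k^{1/r},k^{-1/4}\},\qquad\ell=\left\lfloor\frac{\eta k}{2r+2}\right\rfloor,$$
and let $m_i=k-i\ell$ for $1\le i\le r+1$. Choose the unique weights $c_i$ such that $\sum_ic_iP(m_i)=P(k+1)-P(k)$ for every polynomial $P$ of degree at most $r$. The *extrapolated estimate*, available for every $K>k$, is
$$\hat h_k=\sum_ic_i\hat F_{m_i},\qquad\text{with }V=C_0(k^2/\ell)^{d/2}.$$
Lemma 2 permits this choice because $m_iK/(K-m_i)\le k^2/\ell$.

## 4. Accuracy of the Procedure

We state the guarantees here and prove them in the appendices. The first concerns all survey sizes at once.

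**Theorem 1 (Optimal rate for the whole power curve).** *Use the extrapolated estimate with $\gamma=1/2$. For all $n\ge3$, $K\ge2$ and $G$,*
$$\mathbb E\max_{1\le k<K}|\hat I_k-I_k|\le C_L\left(n^{-1/2}+(n\log n)^{-2/d}\right).$$
*Conversely, every estimator has worst-case expected maximum error at least $c_Ln^{-1/2}$. If $K>(n\log n)^{2/d}$, that error is at least $c_L\big(n^{-1/2}+(n\log n)^{-2/d}\big)$.*

The first term dominates for $L\le5$, and the second for $L\ge6$. The number of items needed to guarantee a small error $\epsilon$ for every $K$ is therefore of order $\epsilon^{-2}+\epsilon^{-d/2}/\log(1/\epsilon)$.

Theorem 1 follows from a finer result, which shows where on the curve the difficulty lies.

**Theorem 2 (Optimal rate at each survey size).** *Let $1\le k<K$.*

*(a) Every estimator, even one that observes the $n$ item states, satisfies*
$$\sup_G\mathbb E|\hat I_k-I_k|\ge c_L\left(n^{-1/2}+x_k/k\right).$$

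*(b) If $k+1\le(1-\gamma)K$, there is an estimator with*
$$\sup_G\mathbb E|\hat I_k-I_k|\le C\left(n^{-1/2}+x_k/k\right).$$

*(c) For every $K$, the procedure with the extrapolated estimate satisfies*
$$\sup_G\mathbb E\max_{1\le k<K}\Big(|\hat I_k-I_k|-C\,x_k^{1-\gamma}/k\Big)_+\le Cn^{-1/2}.$$

For intuition, $k$ labels locate a state to within about $k^{-1/2}$, so they distinguish about $k^{d/2}$ kinds of item. Estimating entropy over these kinds costs a bias of order $k^{d/2}/N$. Appendix D shows that the biases at $k$ and $k+1$ agree to within $O(1/k)$ times this amount. For $L\ge6$, the hardest survey size is the one at which the number of kinds reaches $n\log n$.

## 5. Discussion

A simultaneous bound matters because survey equivalence is read off at a point that depends on the data. Let $\mathrm{SEq}(\sigma)$ be the first point where the interpolated power curve reaches a classifier's information gain $\sigma$, or infinity if there is none. If the maximum error of the curve and the error in $\sigma$ sum to $\epsilon$, the estimated equivalence lies between $\mathrm{SEq}(\sigma-\epsilon)$ and $\mathrm{SEq}(\sigma+\epsilon)$.

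Theorem 2 also bears on study design. Once there is a fixed fraction of spare raters, further raters cannot improve the worst-case rate for $I_k$, since even observing the states would not.

Two questions remain open. When $K$ is very close to $k$, parts (a) and (c) can differ by the factor $x_k^{-\gamma}$, with $\gamma$ arbitrarily small, and we do not know the exact rate there. This gap does not affect Theorem 1. We also have not tracked how the constants depend on $L$.

## 6. Conclusion

The survey power curve can be estimated uniformly over all survey sizes and all distributions of items. With at most five labels, the whole curve can be learned at the same rate as a single proportion. With six or more, the optimal uniform rate is $(n\log n)^{-2/(L-1)}$.

## Appendix A: Proofs of the Preliminary Bounds

Auxiliary notation is local to each proof. We write $\mathbf e_j$ for a unit vector and $P_s(t)$ for the multinomial probability of $t$ in state $s$. We will use the elementary inequality
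$$\log^2\rho\le\rho+\rho^{-1}-2\qquad(\rho>0).\tag{2}$$

**Proof of Lemma 1.** (i) Condition on $S=s$. Then
$$(k+L)\chi^2(s\|b_{T_k})=\sum_j\frac{((k+L)s_j-T_{k,j}-1)^2}{T_{k,j}+1}.$$
Put $\mu=ks_j$. Rosenthal's inequality bounds the $2p$th moment of the numerator by $C_{p,L}(1+\mu)^{2p}$. The Chernoff bound $\Pr[T_{k,j}<\mu/2]\le e^{-\mu/8}$ gives $\mathbb E(T_{k,j}+1)^{-2p}\le C_p(1+\mu)^{-2p}$. By Cauchy–Schwarz, each summand has bounded $p$th moment.

(ii) We have $\mathbb E\,\Xi_k=\mathbb E\,\mathrm{KL}(q_{T_k}\|b_{T_k})$. Both this and, by (2), $\mathbb E\,\Xi_k^2$ are at most $\mathbb E\chi^2(q_{T_k}\|b_{T_k})$. Since $q_{T_k}=\mathbb E[S\mid T_k]$, convexity and (i) apply.

(iii) Condition on $Z=z$ and $Y_{k+1}=j$, where $f=z_j/K>0$. Let $A=T_{k+1,j}$. Then $\mathbb EA=1+k(z_j-1)/(K-1)\le1+kf$. By exchangeability of the first $k+1$ labels,
$$\mathbb E[1/A]=\frac{\Pr[T_{k+1,j}>0\mid Z=z]}{(k+1)f}\le\frac1{(k+1)f}.$$
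Jensen's inequality gives $0\le\mathbb E\log A-\log((k+1)f)\le1/((k+1)f)$. Averaging over $j$ yields
$$-\frac L{k+1}\le a_k(z)-H(z/K)-\log\frac{k+L}{k+1}\le0,$$
which implies the claim. ∎

**Proof of Lemma 2.** Let $\mu(t)=\max_sP_s(t)$. For $t$ with total $m$, Stirling's formula gives
$$\mu(t)\asymp(m+1)^{1/2}\prod_j(t_j+1)^{-1/2}\asymp(m+1)^{d/2}Q_t.\tag{3}$$
Choose $z$ to maximize $g_t(z)$, and put $v=z-t\ge0$. Moving one unit of $z$ from coordinate $l$ to coordinate $j$ cannot increase $g_t$, so $t_jv_l\le t_l(v_j+1)$. This inequality is trivial when $v_l=0$ or $l=j$. Summing over $l$ gives $t_j(K-m)\le m(v_j+1)$, that is,
$$\frac{z_j+1}{v_j+1}\le\frac K{K-m}.$$
With $s=z/K$, it follows that
$$g_t(z)=\frac{P_s(t)P_s(v)}{P_s(z)}\le\frac{\mu(t)\mu(v)}{\mu(z)}\lesssim\mu(t)\left(\frac K{K-m}\right)^{(L-1)/2}.$$
Now apply (3) to $\mu(t)$. ∎

## Appendix B: Proof That Power Curves Are Smooth

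**Proof of Lemma 3.** Put $p=r+1\ge2$, so that $\Delta^rh_k=\Delta^pF_k$. Constants in this proof depend on $p$ and $L$.

Condition on the first $k$ labels. Let $\pi$ be the posterior of $S$, let $b=b_{T_k}$, and let $F_m^\pi$ be the entropy of $m$ further labels. By the chain rule, $\Delta^pF_k=\mathbb E\,\Delta^pF^\pi_0$.

Let $\xi_j(s)=s_j/b(j)-1\ge-1$, and draw $J_1,\dots,J_p$ independently from $b$. With $\varphi(v)=v\log v$, define for $u\in[0,1]^p$
$$M(u)=\int\prod_i(1+u_i\xi_{J_i})\,d\pi,\qquad\psi(u)=\mathbb E_J\,\varphi(M(u)).$$
At a vertex with $m$ coordinates equal to one, $\psi$ is the KL divergence of the law of $m$ further labels from $b^{\otimes m}$. This equals $-F_m^\pi$ plus a linear function of $m$. Since $p\ge2$, the alternating sum of $\psi$ over the vertices is $-\Delta^pF_0^\pi$.

The function $\psi$ is continuous on $[0,1]^p$ and smooth on $[0,1)^p$. On the face $u_i=0$, $M$ does not depend on $J_i$, and $\mathbb E_{J_i}\xi_{J_i}(s)=0$ for every $s$. Hence $\partial_i\psi=0$ on that face. Apply Taylor's formula in each variable on $[0,v]^p$, and let $v\uparrow1$, to obtain
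$$|\Delta^pF_0^\pi|\le\int_{[0,1)^p}\prod_i(1-u_i)\,\big|\partial_1^2\cdots\partial_p^2\psi(u)\big|\,du.\tag{4}$$

By the chain rule, $\partial_1^2\cdots\partial_p^2\varphi(M)$ is a sum of terms $\varphi^{(m)}(M)\prod_B\partial_BM$, one for each partition of the $2p$ derivatives into $m$ blocks $B$. Because $M$ is affine in each variable, a term vanishes if any block repeats an index. The remaining terms have $m\ge2$, and $|\varphi^{(m)}(M)|=(m-2)!\,M^{1-m}$.

Let $\pi_u$ be the probability measure $M^{-1}\prod_i(1+u_i\xi_{J_i})\pi$, and let $\zeta_i=\xi_{J_i}/(1+u_i\xi_{J_i})$. Then $\partial_BM=M\int\prod_{i\in B}\zeta_i\,d\pi_u$. Each index lies in exactly two blocks, so Hölder's inequality bounds each term by a constant times
$$M\prod_i\|\zeta_i\|^2_{L^{2p}(\pi_u)}=\prod_i\Big(M\int\zeta_i^{2p}d\pi_u\Big)^{1/p}\le\prod_i(1-u_i)^{1/p-2}A_{J_i}^{1/p}.$$
Here $A_j=\int\xi_j^{2p}W^{p-1}d\pi$ with $W=1+\max_l|\xi_l|$, and we used $1+u_i\xi_{J_i}\ge1-u_i$.

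Since $\int_0^1(1-u)^{1/p-1}du=p$, inequality (4) gives
$$|\Delta^pF_0^\pi|\lesssim\Big(\sum_jb(j)A_j^{1/p}\Big)^p\lesssim\sum_jb(j)^pA_j\le\int\chi^2(s\|b)^p\,W^{p-1}d\pi .$$
Finally, $b(j)\ge1/(k+L)$ implies $W\le1+\sqrt{(k+L)\chi^2(s\|b)}$. Averaging over the first $k$ labels and using Lemma 1(i) gives $|\Delta^pF_k|\lesssim(k+L)^{-p}$. ∎

## Appendix C: Analysis of the Entropy Subroutine

We analyze the procedure without clipping, and as though further items were available when $n'>n$. Clipping cannot increase the error in $\hat h_k$. The event $n'>n$ has probability at most $e^{-cn}$, so it adds only $O(e^{-cn})$ to the final risk.

Put $y_t=\lambda p_t/w_t$, and define
$$A(y)=\sum_j\alpha_je^{-\theta_jy},\qquad\varepsilon(y)=\int_y^\infty(1-y/v)A(v)\,dv,$$
$$\iota_m(z)=\mathbb E[-\log p_{T_m}\mid Z=z],\qquad\Lambda_m=\frac1\lambda\sum_{i\le n'}\iota_m(Z_i).$$

**Lemma 4 (Bias and variance of the subroutine).** *The function $\varepsilon$ is continuous and nonincreasing on $[0,\infty)$, with*
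$$0\le\varepsilon\le8/D,\qquad 0\le\varepsilon''(y)\le y^{-1}\min\{1,16/(Dy)^2\}.$$
*Moreover,*
$$\mathbb E\hat H_m-H(T_m)=\frac V\lambda\sum_tQ_t\,\varepsilon(y_t),\tag{5}$$
$$\operatorname{Var}(\hat H_m-\Lambda_m)\lesssim\frac1n+\frac{n^\delta V}{n^2},\qquad\operatorname{Var}\Lambda_m\lesssim\frac{\log^2(m+2)}n.\tag{6}$$

**Proof.** *The approximation.* On $[0,1]$, the polynomial $(1-\mathcal T_D(v))/(D^2(1-v))$ lies between $0$ and $\min\{1,2/(D^2(1-v))\}$. For $v=e^{-y/(2D)}$ we have $v/(1-v)^2\le4D^2/y^2$. Hence
$$0\le A(y)\le\min\{1,16/(Dy)^2\}.$$
Since $\varepsilon''=A/y$ and $\varepsilon(0)=\int_0^\infty A=\varepsilon_0$, the claims about $\varepsilon$ follow.

By the Chebyshev recurrence, the absolute coefficients of $\mathcal T_D$ sum to at most $3^D$. Division by $1-v$ replaces coefficients by their partial sums. Thus $\sum_j|\alpha_j|\le16^D$ and $|\omega|\le16^D$. Also $\omega=1$ on $(0,\theta_1]$.

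*The bias.* Let $\Psi(y)=\int_0^1\omega(\theta)(e^{-\theta y}-1+\theta y)\theta^{-2}d\theta$. Then $\Psi''=(1-A)/y$, and
$$y\log y=\Psi(y)+\beta y+\varepsilon(y)-\varepsilon_0.\tag{7}$$
Indeed, the two sides agree at zero and have the same second derivative. The difference of their first derivatives tends to zero at infinity, by the definition of $\beta$ and the formula $\int_0^1(1-e^{-\theta y})\theta^{-1}d\theta=\log y+\gamma_E+o(1)$.

Poisson sampling gives $\mathbb EX_t=y_t$ and $\mathbb EU_t(\theta)=e^{-\theta y_t}$. Since $H(T_m)=\lambda^{-1}\sum_tw_t[y_t\log(\lambda/w_t)-y_t\log y_t]$, equation (7) proves (5).

*The variance.* We use the Poisson Poincaré inequality (Last and Penrose 2017, Chapter 18). It states that a square-integrable statistic of a Poisson sample of mean size $\lambda$ has variance at most $\lambda$ times the mean squared change caused by adding one independent observation.

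Terms with $p_t=0$ are almost surely constant and can be omitted. Adding an item $z$ changes $\hat H_m-\Lambda_m$ by $\lambda^{-1}\sum_tg_t(z)R_t$, where
$$R_t=\log y_t-(1-\gamma_E)-\int_0^1\frac{1-U_t(\theta)}\theta d\theta+\int_{\theta_1}^1\frac{(\omega(\theta)-1)U_t(\theta)}\theta d\theta .$$
Because $\sum_tg_t(z)=1$, Jensen's inequality bounds the variance by $\lambda^{-1}\sum_tp_t\mathbb ER_t^2$.

The inequalities $1-e^{-\theta X_t}\le1-U_t(\theta)\le\min\{1,\theta X_t\}$ show that the first integral is $\log(1+X_t)+O(1)$. Also, $U_t$ is nonincreasing with values in $[0,1]$. Therefore
$$R_t^2\lesssim1+\log^2\frac{1+X_t}{1+y_t}+\log^2(1+1/y_t)+D^2\,256^D\,U_t(\theta_1).$$
Since $0\le g_t/w_t\le1$, we have $\mathbb Ee^{-vX_t}\le\exp(-y_t(1-e^{-v}))$. Integrating against $e^{-v}dv$ gives
$$\mathbb E(1+X_t)^{-1}\le(1-e^{-y_t})/y_t\le2/(1+y_t).$$
By (2), the second term in the bound on $R_t^2$ has bounded mean.

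For the last two terms, use $p_t=w_ty_t/\lambda$, together with $y\log^2(1+1/y)\le1$ and $ye^{-\theta_1y}\le2D$. Their contribution to $\sum_tp_t\mathbb ER_t^2$ is $O(D^3256^DV/\lambda)$. Since $\log256<6$, we have $D^3256^D\lesssim n^\delta$. This proves the first bound in (6).

Finally, $\operatorname{Var}\Lambda_m=\lambda^{-1}\mathbb E\,\iota_m(Z)^2\le\lambda^{-1}\mathbb E\log^2p_{T_m}$. There are at most $(m+1)^d$ count vectors, so $\Pr[-\log p_{T_m}>d\log(m+1)+v]\le e^{-v}$. This proves the second bound. ∎

## Appendix D: Cancellation of the Bias

By (5), the bias of $\hat H_m$ is $O(V/N)$. The next lemma shows that it changes slowly with $m$. Write $\mathbb E_Q$ for expectation when states are Dirichlet$(1/2,\dots,1/2)$.

**Lemma 5 (Neighboring biases nearly agree).** *Let $k\ge1$ and $B\ge\log(k+2)$. Let $\nu$ be a measure on states with mass at most $e^B$, and put $\rho(t)=Q_t^{-1}\int P_s(t)\,d\nu(s)$. Let $f:[0,\infty)\to[0,8]$ be continuous and nonincreasing, with $0\le f''(v)\le v^{-1}\min\{1,16/v^2\}$ for $v>0$. Then*
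$$\big|\mathbb E_Qf(\rho(T_{k+1}))-\mathbb E_Qf(\rho(T_k))\big|\lesssim\frac1k\left(1+\frac{B^{5/2}}{\sqrt k}\right).$$

**Proof.** Add $k^{-2}$ times the Dirichlet distribution to $\nu$. This raises $\rho$ by $k^{-2}$. Since $|f'(v)|\lesssim1+\log_+(1/v)$, each expectation changes by $O(1/k)$. We may thus assume $\rho\ge k^{-2}$, with $\nu$ of mass at most $e^B+1$. By (3), $u=\log\rho$ then satisfies $|u|\lesssim B$ at totals $k$ and $k+1$.

Fix $t$ with total $k$. Let $\pi$ be the posterior under $\nu$ given $t$, and let $q$ be its mean. Under $Q$, the next label is $j$ with probability $\kappa_j=(t_j+1/2)/(k+L/2)$, and
$$\rho_j:=\rho(t+\mathbf e_j)=\rho(t)\,q_j/\kappa_j .$$
In particular $\sum_j\kappa_j\rho_j=\rho(t)$. We must bound $\sum_tQ_t\,\mathcal J(t)$, where $\mathcal J(t)=\sum_j\kappa_jf(\rho_j)-f(\rho(t))\ge0$.

*Counts near the boundary.* Put $X(s)=\sum_j(\sqrt{ks_j}-\sqrt{t_j})^2$. Since KL divergence dominates squared Hellinger distance, $P_s(t)\le\mu(t)e^{-X(s)}$. Hence
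$$\int e^Xd\pi\le\frac{(e^B+1)\mu(t)}{\rho(t)Q_t}\le e^{CB},$$
and so $\int X\,d\pi\lesssim B$. Minkowski's inequality gives $|\sqrt{kq_j}-\sqrt{t_j}|\lesssim\sqrt B$. It follows that
$$\left|\frac{q_j}{\kappa_j}-1\right|\lesssim\sqrt{\frac B{t_j+1}}+\frac B{t_j+1},\qquad\chi^2(q\|\kappa)\lesssim\frac{B^2}k .$$
Call $t$ *good* if $\min_jt_j\ge C_1B$, where $C_1\ge1$ is large enough to force every $\rho_j/\rho(t)$ into $[1/2,2]$.

Under $Q$, $S_j$ is Beta$(1/2,d/2)$, so $\Pr[S_j\le v]\lesssim\sqrt v$. For $a\ge1$,
$$\Pr\nolimits_Q[T_{k,j}\le a]\le e\,\mathbb E_Qe^{-T_{k,j}/a}\le e\,\mathbb E_Qe^{-kS_j/(2a)}\lesssim\sqrt{a/k}.$$
Thus the bad counts have $Q$-probability $O(\sqrt{B/k})$.

For all $v>0$ and $v'\ge0$,
$$f(v')-f(v)-f'(v)(v'-v)\lesssim(v'/v-1)^2.$$
For $v'\ge v/2$ this follows from $f''(w)\le4/w^2$, and for $v'<v/2$ the left side is at most $8$. Hence $\mathcal J(t)\lesssim\chi^2(q\|\kappa)$, and the bad counts contribute $O(B^{5/2}k^{-3/2})$.

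*Good counts.* Let $W(v)=v/(1+v)$, so that $f''(v)\lesssim W'(v)/v$. For good $t$, all $\rho_j$ are within a factor of two of $\rho(t)$. Therefore
$$\mathcal J(t)\lesssim\frac{W'(\rho(t))}{\rho(t)}\sum_{j,l}\kappa_j\kappa_l(\rho_j-\rho_l)^2\lesssim\sum_{j,l}\kappa_j\kappa_l\,(W(\rho_j)-W(\rho_l))(\log\rho_j-\log\rho_l).$$
The last expression is nonnegative for every $t$, so we may sum it over all $t$ with weights $Q_t$. Use the symmetry in $j,l$, substitute $z=t+\mathbf e_j$, and note that $Q_t\kappa_j=Q_zz_j/(k+1)$. The sum becomes
$$2\sum_zQ_zW(\rho(z))\sum_{j\ne l,\ z_j\ge1}\frac{z_j(z_l+1/2)}{(k+1)(k+L/2)}\big[u(z)-u(z-\mathbf e_j+\mathbf e_l)\big].\tag{8}$$
We split the numerator as $z_jz_l+z_j/2$.

At fixed total, $\rho(z)$ is proportional to $\int\prod_is_i^{z_i}d\nu\big/\prod_i\Gamma(z_i+1/2)$. The integral is log-convex in $z$, by Cauchy–Schwarz. So for $z_j,z_l\ge1$ and $v=\mathbf e_l-\mathbf e_j$,
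$$2u(z)-u(z+v)-u(z-v)\le\log\frac{z_j+1/2}{z_j-1/2}+\log\frac{z_l+1/2}{z_l-1/2}\le\frac2{z_j}+\frac2{z_l}.$$
Pair $(j,l)$ with $(l,j)$ and use $0\le W\le1$. The $z_jz_l$ part of (8) is then at most $C/k$.

In the $z_j/2$ part, return to the variable $t=z-\mathbf e_j$. That part is at most
$$\frac Ck\sum_tQ_t\max_{j,l}|\log\rho_j-\log\rho_l|\lesssim\frac1k\Big(1+B\sqrt{B/k}\Big),$$
because the maximum is at most $\log4$ for good $t$ and $O(B)$ otherwise. Adding the three contributions proves the lemma. ∎

## Appendix E: Proofs of the Upper Bounds

**Proof of Theorem 2(c).** Since $\bar H$ is an average of bounded independent variables, $\mathbb E|\bar H-\mathbb E\bar H|\lesssim n^{-1/2}$. We bound the errors in $\hat h_k$ over three ranges, always with $k<K$. The first range includes $k=0$, so the result for $\hat I_k$ follows.

*The range $0\le k\le k_0$.* Let $P(t,j)=p_tq_t(j)$, and let $\hat q_t$ be the conditional law under $\hat P$. Then
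$$\hat h_k=-\sum_{t,j}\hat P(t,j)\log q_t(j)-\sum_t\hat P(t)\,\mathrm{KL}(\hat q_t\|q_t).$$
The second sum lies between $0$ and $\mathrm{KL}(\hat P\|P)\le\chi^2(\hat P\|P)$. Since $\operatorname{Var}\hat P(t,j)\le P(t,j)/n$, its mean is at most $L(k+1)^d/n$. Summed over $k\le k_0$, these means are $O(k_0^L/n)=O(n^{-1/2})$.

The first term has mean $h_k$. It equals $\bar H+n^{-1}\sum_if_k(Z_i)$, where
$$f_k(z)=a_k(z)-H(z/K)-\mathbb E[\Xi_k\mid Z=z].$$
Lemma 1 gives $\mathbb Ef_k^2\lesssim1/(k+1)$. Also $\mathbb Ef_k^4\lesssim\log^4(k+L)$, because $b_t(j)\ge1/(k+L)$ and $v\log^4v$ is bounded on $[0,1]$. The fourth central moment of $n^{-1}\sum_if_k(Z_i)$ is therefore at most
$$\frac C{(k+1)^2n^2}+\frac{C\log^4(k+L)}{n^3}.$$
These bounds sum to $O(n^{-2})$ over $k\le k_0$. Hence
$$\mathbb E\max_{k\le k_0}|\hat h_k-h_k|\lesssim n^{-1/2}.\tag{9}$$

*The range $k>k_1$.* Here $x_k=1$. Since $\mathbb Ea_k(Z)-h_k=\mathbb E\,\Xi_k$, Lemma 1 gives $|\mathbb E\bar H-h_k|\lesssim1/k$, as required.

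*The range $k_0<k\le k_1$.* We have $\ell\asymp\eta k\ge k^{3/4}$ and $m_i\ge k/2$. By the choice of $r$,
$$\eta^r\le x_k+k^{-L}\le x_k+n^{-1/2},\qquad\eta^{-1-d/2}\le x_k^{-\gamma},\qquad V\asymp Nx_k\eta^{-d/2}\le N .$$
Each $c_i$ is the increment from $0$ to $1/\ell$ of a Lagrange basis polynomial for the nodes $-1,\dots,-(r+1)$. Thus $|c_i|\lesssim1/\ell$. By definition, $\sum_ic_i=0$ and $\sum_ic_im_i=1$.

Let $R$ be the difference between $F$ and its Newton polynomial of degree $r$ based at $m_{r+1}$. The differences of $R$ of orders $0,\dots,r$ vanish at $m_{r+1}$, and $\Delta^{r+1}R=\Delta^rh$. Lemma 3 and repeated summation give $|R(m_i)|\lesssim\ell^{r+1}k^{-r-1}$ and $|\Delta R(k)|\lesssim\ell^rk^{-r-1}$. Consequently $|h_k-\sum_ic_iF_{m_i}|\lesssim\eta^r/k$. With (5),
$$|\mathbb E\hat h_k-h_k|\lesssim\frac{\eta^r}k+\frac V{\ell N}\lesssim\frac{x_k^{1-\gamma}}k+n^{-1/2}.$$

For the fluctuations, Lemma 1(iii) gives, uniformly in $z$,
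$$\sum_ic_i\sum_{l<m_i}a_l(z)=\sum_ic_i\sum_{m_{r+1}\le l<m_i}a_l(z)=H(z/K)+O(1/k).$$
By (6),
$$\operatorname{Var}(\hat h_k-\bar H)\lesssim\frac1{k^2n}+\frac1{\ell^2}\left(\frac{\log^2n}n+\frac{n^\delta N}{n^2}\right)\lesssim k^{-3/2}\,\frac{n^\delta\log^2n}n .$$
The sum over $k>k_0$ is $O(1/n)$, because $k_0^{-1/2}=n^{-1/(4L)}$ and $\delta<1/(4L)$. So the largest absolute deviation of $\hat h_k-\bar H$ from its mean, over this range, has expectation $O(n^{-1/2})$. ∎

**Proof of the upper bound in Theorem 1.** Take $\gamma=1/2$ in Theorem 2(c). If $d\le4$, then $x_k^{1/2}/k\le k^{d/4-1}N^{-1/2}\le n^{-1/2}$. If $d\ge5$, then $x_k^{1/2}/k\le x_k^{2/d}/k\le N^{-2/d}$. ∎

**Proof of Theorem 2(b).** The case $d\le4$ follows from the bound just proved. The case $k\le k_0$ follows from (9), and the case $k>k_1$ from part (c). So assume $d\ge5$ and $k_0<k\le k_1$, and use the direct estimate. Here $V\asymp k^{d/2}=Nx_k$.

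Apply Lemma 5 with $f(v)=D\varepsilon(v/D)$, $\nu=(D\lambda/V)G$ and $B=C\log n$. Lemma 4 verifies the conditions on $f$, and $\rho(t)=Dy_t$ at both totals. Since $k>k_0$, we have $B^{5/2}\lesssim\sqrt k$. Equation (5) gives
$$|\mathbb E\hat h_k-h_k|\lesssim\frac V{\lambda Dk}\lesssim\frac{x_k}k .$$

Next, $p_{t+\mathbf e_j}/p_t=q_t(j)(k+1)/(t_j+1)$. Hence
$$\iota_{k+1}(Z)-\iota_k(Z)=\log\frac{k+L}{k+1}-\mathbb E[\Xi_k\mid Z],$$
and Lemma 1 gives $\operatorname{Var}(\Lambda_{k+1}-\Lambda_k)\lesssim1/n$. The function $a_k$ is bounded. By (6), the standard deviation of $\hat h_k$ is therefore $O(n^{-1/2}+n^{\delta/2}\sqrt V/n)$.

If $V\le n^{1-\delta}$, this is $O(n^{-1/2})$. Otherwise, since $k\le N^{2/5}$ and $V\lesssim N$,
$$\frac{x_k}k\gtrsim\frac{n^{-2/5-\delta}}{(\log n)^{7/5}},\qquad\frac{n^{\delta/2}\sqrt V}n\lesssim n^{-1/2+\delta/2}\sqrt{\log n}.$$
The first quantity dominates the second because $3\delta/2<1/10$. Using (9) for $\hat h_0$ completes the proof. ∎

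## Appendix F: Proofs of the Lower Bounds

**Proof of Theorem 2(a).** Labels can be simulated from states, so assume the estimator observes the states.

If $G$ has mass $\theta$ at $\mathbf e_1$ and $1-\theta$ at $\mathbf e_2$, then $I_k$ is the binary entropy of $\theta$. The choices $\theta=1/4$ and $\theta=1/4+1/(10\sqrt n)$ give samples with bounded KL divergence and targets that differ by order $n^{-1/2}$. The two-point method gives the lower bound $cn^{-1/2}$.

We may now assume $x_k/k\ge C_2n^{-1/2}$, for a constant $C_2(L)$ as large as we wish. Then $n\ge C_2^2$ and $k^{d/2}\ge\sqrt n$, so both $n$ and $k$ are large.

*Reduction.* For a finite measure $\nu$ on states, let
$$\mathcal R(\nu)=\inf_\sigma\int\mathbb E_s\,\mathrm{KL}(s\|\sigma(T_k))\,d\nu(s),$$
where $\sigma$ ranges over combiners. This functional is nonnegative, homogeneous and superadditive, and
$$I_k=H(\mathbb ES)-\mathbb EH(S)-\mathcal R(G).$$
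All states used below have every coordinate at least $1/(2L)$. For such states, sample means estimate the first two terms with error $O(n^{-1/2})$. It therefore suffices to prove a lower bound $cx_k/k$ for estimating $\mathcal R(G)$, with $c$ independent of $C_2$.

*Two laws with matching moments.* Fix $\tau\in(0,1/8)$, to be chosen depending only on $L$. Put $J=\lceil3\log_2n\rceil$ and $B=1+2J^2/\tau^2$. For a polynomial $P$ of degree at most $J$, Markov's inequality on $[1,B]$ gives $\|P'\|_\infty\le\tau^2\|P\|_\infty$. Hence $|P(1/\tau)-P(1)|\le\tau\|P\|_\infty$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[1,B]$, of total variation at most $\tau$, with $\int P\,d\zeta=P(1/\tau)-P(1)$ for all such $P$. Its positive and negative parts have equal mass, at most $\tau/2$.

Let $\pi_0$ and $\pi_1$ be the normalizations of $\delta_{1/\tau}+\zeta^-$ and $\delta_1+\zeta^+$, where $\delta_v$ denotes a point mass. Under hypothesis $a\in\{0,1\}$, let $u$ have law $v^{-1}\pi_a(dv)$ on $[1,B]$, with the remaining mass at zero. Both laws have mean one, and their first $J$ moments agree. Moreover,
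$$\Pr\nolimits_0[u>0]\le2\tau,\qquad\Pr\nolimits_1[u>0]\ge3/4 .$$

*The states.* Let $s_0$ be the uniform state. Fix a closed ball in the relative interior of $\{s:\min_js_j\ge1/(2L)\}$ that does not contain $s_0$. In this ball, choose states $s_1,\dots,s_M$ at pairwise Euclidean distance at least $10/\sqrt{\tau k}$, where
$$M=\lfloor\min\{c_\tau k^{d/2},N\}\rfloor\asymp_\tau Nx_k .$$
Let $s_i'=s_i+(\mathbf e_1-\mathbf e_2)/\sqrt k$. Draw i.i.d. copies $u_1,\dots,u_M$ of $u$, and put
$$\nu=\frac\kappa M\sum_{i=1}^M(\delta_{s_i}+u_i\delta_{s_i'})+(1-2\kappa)\delta_{s_0},\qquad\kappa=\min\left\{\frac12,\frac{MJ}{16e\,nB}\right\}\asymp_\tau x_k .$$
Let $G$ be the normalization of $\nu$.

Since $\operatorname{Var}u\le B$ and $M\gtrsim_\tau\sqrt n$, Chebyshev's inequality shows that the following event has probability $1-o(1)$ under each hypothesis. The average of the $u_i$ lies in $[1/2,3/2]$, and the fraction of nonzero $u_i$ is at most $3\tau$ under hypothesis 0 and at least $1/2$ under hypothesis 1. On this event, the mass of $\nu$ lies in $[3/4,5/4]$.

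*The targets are separated on this event.* We have $k\,\mathrm{KL}(s_i\|s_i')\le4L$. The Bretagnolle–Huber inequality gives $\sum_t\min\{P_{s_i}(t),P_{s_i'}(t)\}\ge e^{-4L}/2$. For any prediction $\sigma$, Pinsker's inequality gives $\mathrm{KL}(s_i\|\sigma)+\mathrm{KL}(s_i'\|\sigma)\ge1/k$. So $\mathcal R(\delta_{s_i}+\delta_{s_i'})\ge e^{-4L}/(2k)$. Every nonzero $u_i$ is at least one, so under hypothesis 1 superadditivity yields
$$\mathcal R(\nu)\ge c_1\kappa/k,\qquad c_1=e^{-4L}/4 .$$

Under hypothesis 0, select $s_0$ and one state from each pair: $s_i'$ if $u_i>0$, and $s_i$ otherwise. Let $\sigma(T_k)$ be the selected state nearest to $T_k/k$. In state $s$, put $\xi=\|T_k/k-s\|_2$. Then $\mathbb E\xi^4\le C/k^2$ and $\mathrm{KL}(s\|\sigma)\le2L\|s-\sigma\|_2^2$. There are three cases, with constants depending only on $L$.

- If $s\ne s_0$ is selected, then $\|s-\sigma\|_2\le2\xi$, and an error requires $\xi\ge1/\sqrt{\tau k}$. The expected loss is at most $C\tau k\,\mathbb E\xi^4\le C\tau/k$. These states have mass at most $3\kappa$.
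- If $s$ is not selected, then $\|s-\sigma\|_2\le2\xi+\sqrt{2/k}$. The expected loss is at most $C/k$. These states have mass at most $3\tau\kappa$.
- If $s=s_0$, an error requires $\xi\ge c$. The expected loss is at most $Ce^{-ck}$.

Thus $\mathcal R(\nu)\le C\tau\kappa/k+Ce^{-ck}$. The last term is $o(\kappa/k)$, since $\kappa\gtrsim_\tau1/N\ge k^{-2d}$. Choose $\tau$ small enough that $\mathcal R(\nu)\le c_1\kappa/(4k)$ for large $n$. After normalization, the values of $\mathcal R(G)$ under the two hypotheses lie on opposite sides of an interval of length $c_1\kappa/(3k)$.

*The hypotheses cannot be distinguished.* Observe a Poisson process of states with intensity $4n\nu$. The counts at $s_0,\dots,s_M$ are independent of the $u_i$ and of the hypothesis. The counts at the $s_i'$ are i.i.d. Poisson mixtures. Their random means are at most $J/(4e)$ and have the same first $J$ moments under both hypotheses.

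Expanding $e^{-v}v^m/m!$ in powers of $v$ and summing over $m$ bounds the total variation distance for one count by
$$\sum_{j>J}\frac{(J/(2e))^j}{j!}\le\sum_{j>J}2^{-j}=2^{-J}.$$
The distance between the full observations is at most $M2^{-J}\le Nn^{-3}=o(1)$.

On the event above, the process has at least $n$ points with probability $1-o(1)$, and $n$ of them chosen at random form an i.i.d. sample from $G$. Suppose an estimator of $\mathcal R(G)$ had mean error at most $c_1\kappa/(60k)$ for all these $G$. Thresholding it at the midpoint of the separating interval would give a test whose two error probabilities sum to at most $1/5+o(1)$. This contradicts the total variation bound. Since $\kappa\asymp x_k$, the proof is complete. ∎

**Proof of the lower bounds in Theorem 1.** Apply Theorem 2(a) with $k=1$. If $K>N^{2/d}$, apply it also with $k=k_1$, for which $x_k/k\asymp N^{-2/d}$. ∎

Resnick et al. assume that there is more than one state and that every state has full support. This restriction does not change our minimax risks for label data. For fixed $n$ and $K$, the risk of a bounded estimator is weakly continuous in $G$, and distributions meeting the restriction are dense.

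## References

Goldfeld Z, Greenewald K, Niles-Weed J, Polyanskiy Y (2020) Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory* 66(7).

Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Gorle A, Weissman T (2026) Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.

Guo D, Wu Y, Shamai S, Verdú S (2011) Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory* 57(4).

Han Y, Jiao J, Weissman T, Wu Y (2020) Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics* 48(6).

Hernández DG (2026) When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578.

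Jiao J, Venkat K, Han Y, Weissman T (2015) Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61(5).

Krichevsky R, Trofimov V (1981) The performance of universal encoding. *IEEE Transactions on Information Theory* 27(2).

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).

Li P, Yau ST (1986) On the parabolic kernel of the Schrödinger operator. *Acta Mathematica* 156.

Li X, Yang C (2026) Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.

Nguyen MT (2023) Beyond the I-MMSE relation: Derivatives of mutual information in Gaussian channels. arXiv:2303.02500.

Resnick P, Kong Y, Schoenebeck G, Weninger T (2021) Survey equivalence: A procedure for measuring classifier accuracy against human labels. arXiv:2106.01254. Revised as *Principled evaluation with human labels: One rater at a time and rater equivalence*. Theorem numbers refer to the original version.

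Robbins H (1956) An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1.

Valiant G, Valiant P (2011) Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *ACM Symposium on Theory of Computing*.

Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Wu Y, Yang P (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62(6).

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).
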